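\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\IND}{\mathbb{I}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ve}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\bit}{bit}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the VC dimension of classifiers based on the Wasserstein distance}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract}\\
We study classifiers whose input is a probability measure and which decide by its Wasserstein distance to learned prototypes. Let the inputs have at most $m$ atoms and the prototypes at most $k$ atoms in $\R^d$, where $d\ge2$ and $k,m\ge100$. For the quadratic Wasserstein distance the VC dimension is shown to be of exact order $dk\log\binom{k+m}{k}$. For $m=k$ the order is $dk^2$, and this holds for the earth mover's distance as well. The previous upper bound in this case was $O(d^4k^8)$. The number of samples needed for learning thus grows quadratically in the number of atoms, although the number of parameters grows linearly. Quadratic growth also occurs for histograms on a suitable fixed set of points in the plane. On the real line and on pixel grids the growth is at most linear up to a logarithmic factor.

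\section{Introduction}

\subsection{Scope of this article}
Many data objects are weighted sets of points. An image can be summarized by a distribution of colours, and a text by a distribution of word vectors. Such objects are commonly compared by the cost of transporting one of them onto the other, see Rubner, Tomasi and Guibas (2000), Kusner et al.\ (2015) and Peyr\'e and Cuturi (2019). A group of objects is then represented by a prototype, which is a measure with a prescribed number of atoms whose positions and weights are fitted to the data (cf.\ Cuturi and Doucet (2014)).

For vectors and the Euclidean distance, the number of labelled examples needed to learn a prototype is proportional to the number of its parameters. For measures and the Wasserstein distance, the order of this number has, as far as we know, been open. We determine it in this article.

\subsection{Classification of measures}
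Let $\X$ be a set of probability measures on $\R^d$. We observe independent copies $(\mu_1,Y_1),\dots,(\mu_n,Y_n)$ of a random pair $(\mu,Y)$ with values in $\X\times\{0,1\}$. Given a class $\mathcal C$ of functions $f:\X\to\{0,1\}$, we look for a classifier whose misclassification risk exceeds
\[
\inf_{f\in\mathcal C}\mathbf P\{f(\mu)\ne Y\}
\]
by at most $\varepsilon$, with probability at least $1-\delta$ and for every distribution of $(\mu,Y)$. A finite set is shattered by $\mathcal C$ if $\mathcal C$ produces all its labellings, and the VC dimension $V$ of $\mathcal C$ is the largest size of a shattered set. For small $\varepsilon$ and $\delta$, the smallest sufficient sample size is of order
\begin{equation}\label{eq:sample}
\frac{V+\log(1/\delta)}{\varepsilon^2}
\end{equation}
(see Chapters 4 and 5 in Anthony and Bartlett (1999)). So the task is to find $V$.

\subsection{The Wasserstein distance}
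Let $\Pm_k(\R^d)$ be the set of probability measures on $\R^d$ which are supported on at most $k$ points. For $p\ge1$ and
\[
\mu=\sum_{i=1}^m a_i\,\delta_{\bx_i}\in\Pm_m(\R^d),\qquad
\nu=\sum_{j=1}^k b_j\,\delta_{\by_j}\in\Pm_k(\R^d)
\]
the Wasserstein distance $\Wa_p(\mu,\nu)$ is given by
\[
\Wa_p^p(\mu,\nu)=\min\Big\{\sum_{i,j}\pi_{ij}\|\bx_i-\by_j\|^p\ :\ \pi_{ij}\ge0,\ \sum_j\pi_{ij}=a_i,\ \sum_i\pi_{ij}=b_j\Big\}.
\]
Zero weights and repeated points are allowed. A feasible matrix $\pi$ is called a transport plan. The case $p=1$ is the earth mover's distance.

\subsection{Main results}
A prototype in $\Pm_k(\R^d)$ is described by $(d+1)k$ real numbers. Theorem~\ref{th1} shows that for $d\ge2$, even $p$ and inputs in $\Pm_m(\R^d)$, Wasserstein balls and nearest prototype classifiers have VC dimension of order
\[
d\cdot k\cdot\log\binom{k+m}{k}.
\]
The lower bound holds for all $p\ge1$. If $m$ and $k$ are of the same order, we obtain the exact order $dk^2$ for every integer $p$. Theorem~\ref{th2} gives the worst-case order $k^2$ for histograms with $k$ fixed bins, where only the weights are learned. Theorem~\ref{th3} gives nearly linear upper bounds on the line and on integer grids.

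For the upper bound we express the transport cost through a hierarchy of assignment problems, whose sizes double from one level to the next. For the lower bound we use circle packings to show that optimal transport in the plane can imitate any planar minimum cost flow problem. We then construct a flow problem in which the input selects one atom of the prototype and reads off one of about $\log\binom{k+m}{k}$ bits stored in a coordinate of that atom.

\subsection{Discussion of related results}
The closest earlier result is due to Izzo, Silwal and Zhou (2021, Appendix C). In their study of Wasserstein barycenters they bound the pseudo-dimension of the distance functions by $O(d^4k^8)$ in the case $m=k$. One can do better by applying the general bound of Goldberg and Jerrum (1995) to all bases of the transport problem. For $p=2$ this gives $O(dk(k+m)\log(km))$. By Theorem~\ref{th1} this is too large by a logarithmic factor if $m=k$, and its dependence on $m$ for fixed $k$ is exponentially too large. We are not aware of any earlier lower bound which grows faster than the number of parameters. Consistency of nearest neighbor rules in Wasserstein space is studied in Ponnoprat (2020).

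Other distances between point sets behave differently. Balls for the Hausdorff and Fr\'echet distances have VC dimension $O(dk\log(km))$, see Driemel et al.\ (2021) and Br\"uning et al.\ (2023).

Our proofs use several known ideas. Refining a partition of the parameter space layer by layer is the method of Bartlett, Maiorov and Meir (1998) and Bartlett et al.\ (2019). Kohler, Krzy\.zak and Walter (2020) treat a max-pooling layer within this method by comparing all pairs of its arguments, and we treat each level of our hierarchy in that way. The description of the vertices of the dual transport problem by degree sequences goes back to Balinski and Russakoff (1984). Their expression through assignment values is a form of the tropical Cramer rule, cf.\ Richter-Gebert, Sturmfels and Theobald (2005). Halving an assignment problem is used by Hrube\v{s} and Yehudayoff (2021) to bound shadows of the Birkhoff polytope. The counting of integer slopes in Theorem~\ref{th3}\,b) is in the spirit of Pachter and Sturmfels (2004).

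Extracting digits from real parameters is a classical way to prove lower bounds on the VC dimension, see again Goldberg and Jerrum (1995) and Bartlett, Maiorov and Meir (1998). Flow problems with exponentially many breakpoints were found by Zadeh (1973), see also Carstensen (1983). The nested bridges in Subsection~\ref{sub:digits} are a variant, for an arbitrary base, of the counting gadget of Disser and Skutella (2019).

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The sign $\sgn z$ takes values in $\{-1,0,1\}$, and $\IND$ denotes an indicator. Logarithms are to base $2$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a finite set $S\subset\R^d$, $\Pm(S)$ is the set of probability measures on $S$. We abbreviate
\[
s=\min\{k,m\},\qquad M=\max\{k,m\},\qquad\Gamma=\binom{k+m}{k},
\]
and we use the elementary bounds
\begin{equation}\label{eq:binom}
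2^t\le\Big(1+\frac Mt\Big)^t\le\binom{M+t}{t}\le\Big(\frac{2eM}{t}\Big)^t\qquad(1\le t\le M).
\end{equation}

\subsection{Outline of the paper}
Section~\ref{se2} introduces the classifiers, Section~\ref{se3} states the three theorems, and Section~\ref{se4} contains all proofs.

\section{Wasserstein prototype classifiers}\label{se2}
Let $\X$ be the set of possible inputs and $\Y$ the set of possible prototypes. The simplest classifier accepts the inputs which are close to one prototype. This gives the class of balls
\begin{equation}\label{eq:c1}
\big\{\mu\mapsto\IND_{\{\Wa_p(\mu,\nu)\le r\}}\ :\ \nu\in\Y,\ r\ge0\big\}.
\end{equation}
With one prototype for each label we get the nearest prototype classifiers
\begin{equation}\label{eq:c2}
\big\{\mu\mapsto\IND_{\{\Wa_p(\mu,\nu_1)\le\Wa_p(\mu,\nu_0)\}}\ :\ \nu_0,\nu_1\in\Y\big\}.
\end{equation}
Finally, the threshold may be part of the input. The VC dimension of the class
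\begin{equation}\label{eq:c3}
\big\{(\mu,r)\mapsto\IND_{\{\Wa_p(\mu,\nu)\le r\}}\ :\ \nu\in\Y\big\}
\end{equation}
of functions on $\X\times[0,\infty)$ is the pseudo-dimension of the distance functions $\Wa_p(\cdot,\nu)$.

The symbol $V_p(\X,\Y)$ stands for the VC dimension of any one of the classes \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3}. Every statement about it is meant for all three.

\section{Main results}\label{se3}
We begin with prototypes whose atoms can be placed freely.

\begin{theorem}\label{th1}
Let $d,k,m\in\N$ and set $V=V_p(\Pm_m(\R^d),\Pm_k(\R^d))$.

\noindent\textbf{a)} If $p\in[1,\infty)$, $d\ge2$ and $k,m\ge100$, then
\[
V\ge10^{-4}\cdot d\cdot k\cdot\log\binom{k+m}{k}.
\]
\textbf{b)} If $p\in\N$, then there is a constant $c_1$, which depends only on $p$, such that
\[
V\le
\begin{cases}
c_1\cdot d\cdot k\cdot\log\binom{k+m}{k}&\mbox{if $p$ is even},\\[2pt]
c_1\cdot d\cdot k\cdot(k+m)&\mbox{if $p$ is odd}.
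\end{cases}
\]
In particular, $V$ is of order $dk^2$ for every fixed $p\in\N$ if $d\ge2$ and $m=k\ge100$.
\end{theorem}

\noindent\textbf{Remark 1.}
Under the conditions of part a) and for even $p$, it follows from \eqref{eq:sample} that a sample size of order
\[
\frac{dk\log\binom{k+m}{k}+\log(1/\delta)}{\varepsilon^2}
\]
is necessary and sufficient. The necessity applies to every learning algorithm. By \eqref{eq:binom}, the VC dimension is of order $dk^2\log(1+m/k)$ for $m\ge k$, and of order $dkm\log(1+k/m)$ for $m\le k$.

\medskip
Next we consider histograms, that is, inputs and prototypes with a common fixed support.

\begin{theorem}\label{th2}
Let $p\in[1,\infty)$. There is an absolute constant $c_2$ such that every set $S\subset\R^d$ of $k$ points satisfies
\[
V_p(\Pm(S),\Pm(S))\le c_2\cdot k^2.
\]
For every $k\ge100$ there is a set $S\subset\R^2$ of $k$ points with
\[
V_p(\Pm(S),\Pm(S))\ge\lfloor k/100\rfloor^2.
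\]
\end{theorem}

The last theorem shows that the condition $d\ge2$ in Theorem~\ref{th1} is needed, and that the choice of $S$ in Theorem~\ref{th2} matters.

\begin{theorem}\label{th3}
\textbf{a)} If $p\in\N$, then
\[
V_p(\Pm_m(\R),\Pm_k(\R))\le c_3\cdot k\cdot\log(2m),
\]
where $c_3$ depends only on $p$.

\noindent\textbf{b)} Let $\Delta\in\N$, and let $S$ be a set of $k$ points with $\|\bx-\by\|^p\in\{0,1,\dots,\Delta\}$ for all $\bx,\by\in S$. Then
\[
V_p(\Pm(S),\Pm(S))\le c_4\cdot k\cdot\log(2k\Delta)
\]
for an absolute constant $c_4$. For $p=2$ and a square grid of $k$ pixels this is $O(k\log k)$.
\end{theorem}

\noindent\textbf{Remark 2.}
The examples behind the lower bounds use weights of very different sizes and distances very close to the threshold. They do not exclude smaller sample sizes under a margin assumption or for Lipschitz losses. Two cases are not settled here: the exact order for odd $p$ when $k$ and $m$ are of different orders, and the exact order when all weights are required to be equal.

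\section{Proofs}\label{se4}

\subsection{Auxiliary results}
We first collect three tools which are essentially known. A function $F:\R^W\to\R$ is said to be of \emph{type $(D,t)$} if
\[
F(\theta)=P\Big(\theta,\sqrt{Q_1(\theta)},\dots,\sqrt{Q_t(\theta)}\Big)
\]
for a polynomial $P$ of degree at most $D$ and nonnegative polynomials $Q_1,\dots,Q_t$ of degree at most $2$.

\begin{lemma}\label{le:sign}
Let $N\ge W$ and $D\ge1$. A collection of at most $N$ functions of type $(D,t)$ on $\R^W$ attains at most
\[
\big(8eD\cdot6^t\cdot N/W\big)^W
\]
sign vectors. The polynomials $Q_i$ may differ from function to function.
\end{lemma}

\noindent\textbf{Proof.}
For $N\ge W$ polynomials $P_i$ of degree at most $D$, the vector $(\IND_{\{P_i\ge0\}})_{i\in[N]}$ takes at most $2(2eND/W)^W$ values (Theorem 8.3 in Anthony and Bartlett (1999)). Applied to the polynomials together with their negatives, this proves the case $t=0$.

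For $t\ge1$ write $F=F_0+F_1\sqrt{Q_t}$ with $F_0$ of type $(D,t-1)$ and $F_1$ of type $(D-1,t-1)$. The sign of $F$ is determined by the signs of $F_0$, $F_1$ and $F_0^2-F_1^2Q_t$, and these three functions are of type $(2D,t-1)$. After $t$ such steps we are left with at most $3^tN$ polynomials of degree at most $2^tD$. \hfill$\Box$

\begin{lemma}\label{le:koebe}
For every finite simple planar graph there are closed discs in the plane, one for each vertex, which have disjoint interiors and of which two touch if and only if their vertices are adjacent.
\end{lemma}

\noindent\textbf{Proof.}
This is the circle packing theorem of Koebe (1936), see Chapter 8 in Pach and Agarwal (1995). \hfill$\Box$

\medskip
The third tool is a formula for the transport cost. Let $C\in\R^{M\times s}$, and let $a\in\R^M$ and $b\in\R^s$ be probability vectors. For $\psi\in\R^s$ set
\[
U(\psi)=\sum_{j=1}^sb_j\psi_j+\sum_{i=1}^Ma_i\min_{j\in[s]}(C_{ij}-\psi_j).
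\]
The \emph{tight graph} of $\psi$ is the bipartite graph on the rows and columns which joins row $i$ to all columns $j$ minimizing $C_{ij}-\psi_j$. For a multiset $I$ of rows and a set $J$ of columns with $|I|=|J|$, let $A(I,J)$ be the smallest value of $\sum_{j\in J}C_{i(j)j}$ over all bijections $j\mapsto i(j)$ from $J$ to $I$, where $A(\emptyset,\emptyset)=0$. For $|I|=s-1$ define
\[
\psi^I_j=-A(I,[s]\setminus\{j\})\qquad(j\in[s]).
\]
There are at most $\Gamma$ multisets $I$ of this size.

\begin{lemma}\label{le:dual}
The minimal cost of transporting $a$ to $b$ with cost matrix $C$ equals $\max_{|I|=s-1}U(\psi^I)$. The maximum is attained by some $I$ for which the tight graph of $\psi^I$ is connected.
\end{lemma}

\noindent\textbf{Proof.}
By linear programming duality, the minimal cost is the maximum of $\sum_ia_i\phi_i+\sum_jb_j\psi_j$ subject to $\phi_i+\psi_j\le C_{ij}$. Hence it is at least $U(\psi)$ for every $\psi$. We may impose $\psi_1=0$. Then the feasible set contains no line, so the maximum is attained at a vertex $(\phi,\psi)$. The pairs with $\phi_i+\psi_j=C_{ij}$ form a connected graph on all rows and columns. Otherwise we could add a small number of either sign to the $\phi_i$, and subtract it from the $\psi_j$, in a component which avoids column $1$. In particular this graph is the tight graph of $\psi$, and $U(\psi)$ is the minimal cost.

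Choose a spanning tree of the graph, and let $I$ contain each row with multiplicity one less than its degree in the tree. Then $|I|=(M+s-1)-M=s-1$. If the tree is rooted at column $j$, mapping every other column to its parent is a bijection from $[s]\setminus\{j\}$ to $I$ along tight edges. By feasibility of $(\phi,\psi)$ no bijection is cheaper, so
\[
A(I,[s]\setminus\{j\})=\sum_{i\in I}\phi_i+\sum_{j'\ne j}\psi_{j'}.
\]
Thus $\psi^I-\psi$ has equal components. Such a shift changes neither $U$ nor the tight graph. \hfill$\Box$

\subsection{A partition of the parameter space}
All upper bounds follow from partitions on whose cells the distances have a fixed form.

\begin{lemma}\label{le:vc}
Let the prototypes in $\Y$ be parametrized by a set $\Theta\subseteq\R^W$. Let $D,\gamma_1\ge1$ and $\gamma_2,\chi\ge0$, and set $\kappa=8eD$. Assume that for any $N\ge2W$ inputs $\mu_1,\dots,\mu_N\in\X$ there is a partition of $\Theta$ into at most
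\[
\big((\kappa N/W)^{\gamma_1}\cdot2^{\gamma_2}\big)^W
\]
cells, on each of which every $\Wa_p^p(\mu_i,\cdot)$ agrees with a function of type $(D,\chi)$. Then
\[
V_p(\X,\Y)\le W\cdot\big(8\gamma_1\log(8\gamma_1\kappa)+4\gamma_2+22\chi\big).
\]
\end{lemma}

\noindent\textbf{Proof.}
Suppose that $N\ge2W$ points are shattered, and set $z=N/W$. Each of the three classes has at most $2W$ real parameters, where we use $r^p$ as a parameter in \eqref{eq:c1}. We add dummy parameters so that there are exactly $2W$. Once the cells containing the one or two prototypes are fixed, the labels are determined by the signs of $N$ functions of type $(D,2\chi)$. Lemma~\ref{le:sign} gives
\[
2^N\le\big((\kappa z)^{\gamma_1}2^{\gamma_2}\big)^{2W}\cdot(\kappa z\cdot36^\chi)^{2W},
\]
and so $z\le4\gamma_1\log(\kappa z)+2\gamma_2+11\chi$. Now use $\log(\kappa z)\le z/(8\gamma_1)+\log(8\gamma_1\kappa)$. \hfill$\Box$

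\begin{lemma}\label{le:part}
Let $p\in\N$, $\X=\Pm_m(\R^d)$ and $\Y=\Pm_k(\R^d)$. Set $\chi=0$ for even $p$ and $\chi=k+m$ for odd $p$. The assumption of Lemma~\ref{le:vc} holds with
\[
W=(d+1)k,\quad D=p+1,\quad\gamma_1=\lceil\log s\rceil+2,\quad\gamma_2=132\log\Gamma+6\chi.
\]
\end{lemma}

\noindent\textbf{Proof.}
The parameters are the positions and weights of the prototype. Fix $N\ge2W$ inputs and set $z=N/W$. Each input has a cost matrix with entries $\|\bx_i-\by_j\|^p$. After transposing if necessary, it is an $M\times s$ matrix $C$. Its entries are functions of type $(p,1)$, and of type $(p,0)$ if $p$ is even. Set
\[
r_0=\lceil\log s\rceil,\qquad t_r=\min\{2^r,s\},\qquad\Gamma_r=\binom{M+t_r}{t_r}\qquad(r=0,\dots,r_0).
\]
We refine the trivial partition in three steps, always for all $N$ inputs together.

\emph{Step 1: the assignment values.} For $r=0,\dots,r_0$ we construct a partition on whose cells each $A(I,J)$ with $|J|\le t_r$ is the cost of a fixed bijection. For $r=0$ the trivial partition has this property. Let $r\ge1$ and $t_{r-1}<|J|\le t_r$, and let $J'$ consist of the first $t_{r-1}$ elements of $J$. Then $|J\setminus J'|\le t_{r-1}$ and
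\[
A(I,J)=\min_{I'\subseteq I,\ |I'|=|J'|}\big(A(I',J')+A(I\setminus I',J\setminus J')\big).
\]
The minimum has at most $2^{t_r}$ arguments. On a cell of the previous partition, each argument is a fixed sum of at most $t_r$ entries of $C$. The number of multisets of at most $t_r$ elements of $[M]$ is $\Gamma_r$, so there are at most $\Gamma_r^2$ pairs $(I,J)$.

We split the cell according to the signs of all differences of two arguments of the same minimum. By \eqref{eq:binom} these are at most $N\Gamma_r^2\,4^{t_r}\le N\Gamma_r^4$ functions of type $(D,2t_r)$, and $6^{2t_r}\le\Gamma_r^6$. By Lemma~\ref{le:sign} the cell is split into at most $(\kappa z\Gamma_r^{10})^W$ parts. On each part, every minimum is attained by a fixed argument.

\emph{Step 2: the tight graphs.} We split each cell according to the signs of
\[
(C_{ij}-\psi^I_j)-(C_{ij'}-\psi^I_{j'})\qquad(|I|=s-1,\ i\in[M],\ j,j'\in[s]).
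\]
On the cell these are at most $N\Gamma Ms^2\le N\Gamma^4$ functions of type $(D,2s)$. So we get at most $(\kappa z\Gamma^{10})^W$ parts, and on each part the tight graph of every $\psi^I$ is fixed.

\emph{Step 3: the maximum.} Fix a cell and an $I$ whose tight graph is connected, and choose a spanning tree of this graph. The equations $\phi_i+\psi_j=C_{ij}$ on the edges of the tree, together with $\psi_1=0$, have a unique solution. Its components are fixed linear combinations of $k+m-1$ entries of $C$, and $U(\psi^I)=\sum_ia_i\phi_i+\sum_jb_j\psi_j$. Hence $U(\psi^I)$ is of type $(D,\chi)$ on the cell. The signs of the at most $N\Gamma^2$ differences of two such functions with the same input split the cell into at most $(\kappa z\Gamma^2\,36^\chi)^W$ parts. By Lemma~\ref{le:dual}, on each part every $\Wa_p^p(\mu_i,\cdot)$ equals a fixed one of these functions.

The total number of cells is at most
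\[
\Big((\kappa z)^{r_0+2}\cdot\Gamma^{12}\cdot36^\chi\cdot\prod_{r=1}^{r_0}\Gamma_r^{10}\Big)^W.
\]
The function $t\mapsto t\log(2eM/t)$ is increasing on $(0,2M]$, and $t_r\le2s\cdot2^{r-r_0}$. Using \eqref{eq:binom} and $2eu\le(1+u)^3$ for $u\ge1$, we get
\[
\sum_{r=1}^{r_0}\log\Gamma_r\le\sum_{i=0}^\infty\frac{2s}{2^i}\Big(\log\frac{eM}{s}+i\Big)=4s\log\frac{2eM}{s}\le12\log\Gamma.
\]
This gives the stated value of $\gamma_2$. \hfill$\Box$

\subsection{A representation result for planar flow problems}
Let $G=(\Ve,\Ed)$ be a directed graph whose underlying undirected graph is simple, connected and planar. For $x\in\R^\Ed$ and $v\in\Ve$, let $\partial x(v)$ be the sum of $x_e$ over the edges leaving $v$ minus the sum over the edges entering $v$. We call $x$ a \emph{circulation} if $\partial x=0$. Its components may be negative. A \emph{cost function with $n$ pieces} is a convex function on $\R$ which is affine on each of $n$ consecutive intervals covering $\R$.

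\begin{definition}
Fix $d\ge2$ and numbers $k_e,m_e\in\N$ $(e\in\Ed)$.

\noindent\textbf{a)} A \textbf{prototype datum} $\alpha$ consists of offsets $o\in\R^\Ed$ and, for each edge $e$, of cost functions $f_e^{(1)},\dots,f_e^{(d-1)}$ with $k_e$ pieces on the same intervals.

\noindent\textbf{b)} An \textbf{input datum} $\beta$ consists of an index $t\in[d-1]$, of offsets $o'\in\R^\Ed$ and, for each edge $e$, of a cost function $g_e$ with $m_e$ pieces.

\noindent\textbf{c)} The \textbf{flow value} of such a pair is
\[
\Phi(\alpha,\beta)=\inf_{x\,:\,\partial x=0}\ \sum_{e\in\Ed}\big(f_e^{(t)}+g_e\big)(x_e+o_e+o_e').
\]
\end{definition}

\begin{lemma}\label{le:emb}
Let $\beta_1,\dots,\beta_N$ be input data, and let $\alpha_0$ and $\alpha_\omega$ $(\omega\in\{-1,1\}^N)$ be prototype data. Assume that all their flow values are attained and that
\[
\Phi(\alpha_0,\beta_i)=0\quad\mbox{and}\quad\sgn\Phi(\alpha_\omega,\beta_i)=\omega_i
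\]
for all $i$ and $\omega$. Set
\[
k'=|\Ve|+|\Ed|+\sum_ek_e+2,\qquad m'=|\Ve|+\sum_em_e+3.
\]
Then $V_p(\Pm_{m'}(\R^d),\Pm_{k'}(\R^d))\ge N$ for every $p\in[1,\infty)$. If moreover $d=2$ and data of the same kind differ only in their offsets, then $V_p(\Pm(S),\Pm(S))\ge N$ for some $S\subset\R^2$ with $|S|\le k'+m'$.
\end{lemma}

\noindent\textbf{Proof.}
We construct measures $\nu_\alpha^\varepsilon\in\Pm_{k'}(\R^d)$ and $\mu_\beta^\varepsilon\in\Pm_{m'}(\R^d)$, and numbers $\rho,\lambda>0$ independent of $\alpha$ and $\beta$, such that
\begin{equation}\label{eq:exp}
\Wa_p^p(\mu_\beta^\varepsilon,\nu_\alpha^\varepsilon)=\rho+\lambda\varepsilon\,\Phi(\alpha,\beta)+O(\varepsilon^2)\qquad(\varepsilon\downarrow0)
\end{equation}
for each of the finitely many given pairs. For small $\varepsilon$, the measures $\mu_{\beta_i}^\varepsilon$ are then shattered by balls of the fixed radius $\rho^{1/p}$. They are also shattered by comparisons with the prototype $\nu_{\alpha_0}^\varepsilon$. This covers all three classes.

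\emph{Step 1: the measures.} Identify $\R^2$ with the first two coordinates of $\R^d$. Subdivide every edge of $G$ once and apply Lemma~\ref{le:koebe}. We get discs with centres $\bz_v$ $(v\in\Ve)$ and $\bz_e$ $(e\in\Ed)$. For $e=(u,v)$, the disc of $e$ touches the disc of $u$ in a point $\by_e$ and the disc of $v$ in a point $\by_e'$. Each of these points lies in exactly two discs. For each vertex $v$ choose a point $\by_v$ on the boundary of its disc which lies in no other disc.

We add three discs which are disjoint from the previous ones. The first has centre $\bz_\circ$ and meets no other disc, and $\by_\circ$ is a point on its boundary. The other two have centres $\bz'$, $\bz''$ and radii $1$, $2$, and they touch from outside in a point $\by_*$. Let $\bn_1=0$, and for $2\le t\le d-1$ let $\bn_t$ be the $(t+1)$th unit vector.

Fix a minimizing circulation $x$ for every pair $(\alpha,\beta)$. Choose $R$ larger than the absolute values of all offsets, of all finite endpoints of pieces, and of all the numbers $x_e+o_e+o_e'$. The \emph{length} of a piece is the length of its intersection with $[-R,R]$. Up to normalization, the prototype $\nu_\alpha^\varepsilon$ (left) and the input $\mu_\beta^\varepsilon$ (right) have the following atoms.
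\[
\begin{array}{ll|ll}
\mbox{position}&\mbox{mass}&\mbox{position}&\mbox{mass}\\\hline
\by_v&R\deg v-\partial o(v)&\bz_v+\bn_t&2R\deg v+\partial o'(v)\\
\by_e+\varepsilon\zeta_{e,i}&\mbox{length of piece $i$ of }f_e^{(1)}&\bz_e+\varepsilon\xi_{e,i}&\mbox{length of piece $i$ of }g_e\\
\by_\circ+\varepsilon\zeta_\circ&1&\bz_\circ+\bn_t+\varepsilon\xi_\circ&1\\
\by_e'&2R&\bz'&\sigma-\sigma_\beta\\
\by_*&\sigma&\bz''&\sigma_\beta
\end{array}
\]
The numbers $0\le\sigma_\beta\le\sigma$ are chosen in Step 2. The vectors $\zeta$ depend only on $\alpha$, the vectors $\xi$ depend only on $\beta$, and both are chosen in Step 3. All masses are nonnegative and independent of $\varepsilon$. There are $k'$ atoms on the left and $m'$ on the right. Both sides have total mass $1/\lambda=6R|\Ed|+\sigma+1$, by which we divide at the end.

\emph{Step 2: the optimal plans for $\varepsilon=0$.} Every input atom belongs to one disc, and all prototype atoms lie in the plane and outside the interiors of the discs. So the distance from an input atom to a prototype atom is at least its distance to the boundary circle of its own disc. Equality holds exactly for the prototype atoms on that circle. Call a plan \emph{admissible} if it uses only such pairs.

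In an admissible plan, let $R+\varphi_e$ be the mass sent from $\bz_u+\bn_t$ to the atoms at $\by_e$, where $e=(u,v)$. Then $\varphi_e\in[-R,R]$. The atoms at $\bz_e$ must send $R-\varphi_e$ to $\by_e$ and $R+\varphi_e$ to $\by_e'$, and $\bz_v+\bn_t$ must send $R-\varphi_e$ to $\by_e'$. The atom $\by_v$ receives all its mass from $\bz_v+\bn_t$. The mass balance at $\bz_v+\bn_t$ therefore reads $\partial\varphi(v)=\partial o(v)+\partial o'(v)$. Hence admissible plans yield exactly the vectors
\begin{equation}\label{eq:adm}
\varphi\in[-R,R]^\Ed\quad\mbox{with}\quad\partial(\varphi-o-o')=0.
\end{equation}
Such vectors exist by the choice of $R$, so the admissible plans are exactly the optimal plans.

Their common cost is $\Sigma_\beta+\sigma+(2^p-1)\sigma_\beta$. Here $\Sigma_\beta$ is the contribution of the input atoms other than $\bz'$ and $\bz''$, and it depends only on $\beta$. We set $\sigma_\beta=(\max_i\Sigma_{\beta_i}-\Sigma_\beta)/(2^p-1)$ and $\sigma=\max_i\sigma_{\beta_i}$. Then the cost is the same number $\rho/\lambda$ for all pairs.

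\emph{Step 3: the term of order $\varepsilon$.} Let $\nabla(\by)=p\|\by\|^{p-2}\by$. For $\by\ne\bz$ we have
\begin{equation}\label{eq:taylor}
\|\by+\varepsilon\zeta-\bz-\varepsilon\xi\|^p=\|\by-\bz\|^p+\varepsilon\big(\langle\nabla(\by-\bz),\zeta\rangle-\langle\nabla(\by-\bz),\xi\rangle\big)+O(\varepsilon^2).
\end{equation}
The polytope of plans does not depend on $\varepsilon$ and has finitely many vertices. For small $\varepsilon$, only vertices which are optimal at $\varepsilon=0$ can be optimal. So the coefficient of $\varepsilon$ in the transport cost is the minimum, over the admissible plans, of the cost given by the bracket in \eqref{eq:taylor}.

For $e=(u,v)$ consider the vectors
\[
\mathbf v_{e,t}=\nabla(\by_e-\bz_u-\bn_t)-\nabla(\by_e-\bz_e)\qquad(t\in[d-1]).
\]
The vector $\mathbf v_{e,1}$ lies in the plane. It is nonzero because $\by_e-\bz_u$ and $\by_e-\bz_e$ point in opposite directions. For $t\ge2$, the component of $\mathbf v_{e,t}$ orthogonal to the plane is a nonzero multiple of $\bn_t$. So these vectors are linearly independent, and we can choose $\zeta_{e,i}$ such that
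\[
\langle\mathbf v_{e,t},\zeta_{e,i}\rangle=\mbox{slope of $f_e^{(t)}$ on piece $i$}\qquad\mbox{for all }t\in[d-1].
\]
Since $\by_e$ and $\by_e'$ are distinct points on a circle around $\bz_e$, we can also choose $\xi_{e,i}$ such that
\[
\langle\nabla(\by_e-\bz_e)-\nabla(\by_e'-\bz_e),\xi_{e,i}\rangle=\mbox{slope of $g_e$ on piece $i$}.
\]

Fix $\varphi$ as in \eqref{eq:adm} and an edge $e=(u,v)$, and add up the terms which contain the vectors $\zeta_{e,i}$. If the atoms at $\by_e$ received all their mass from $\bz_e$, the sum would depend only on $\alpha$. Each unit which atom $i$ receives from $\bz_u+\bn_t$ instead adds the slope of $f_e^{(t)}$ on piece $i$. There are $R+\varphi_e$ such units. By convexity it is cheapest to fill the pieces from left to right, which adds $f_e^{(t)}(\varphi_e)-f_e^{(t)}(-R)$.

In the same way, the terms with $\xi_{e,i}$ give a number depending only on $\beta$, plus a slope of $g_e$ for each of the $R+\varphi_e$ units sent from $\bz_e$ to $\by_e'$. The cheapest choice adds $g_e(\varphi_e)-g_e(-R)$. The two choices do not restrict each other, because the remaining masses at $\bz_e$ and $\by_e$ can be coupled arbitrarily. So the minimum for given $\varphi$ is
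\[
\sum_e\big(f_e^{(t)}+g_e\big)(\varphi_e)+c(\alpha,t)+c'(\beta)+\langle\nabla(\by_\circ-\bz_\circ-\bn_t),\zeta_\circ-\xi_\circ\rangle
\]
for some numbers $c(\alpha,t)$ and $c'(\beta)$ which do not involve $\zeta_\circ$ or $\xi_\circ$.

The vectors $\nabla(\by_\circ-\bz_\circ-\bn_t)$, $t\in[d-1]$, are again linearly independent. We choose $\zeta_\circ$ so that it cancels $c(\alpha,t)$ for every $t$, and $\xi_\circ$ so that it cancels $c'(\beta)$. By the choice of $R$, the minimum over $\varphi$ is now $\Phi(\alpha,\beta)$. This proves \eqref{eq:exp}.

If $d=2$ and only the offsets vary, the vectors $\zeta$ and $\xi$ can be chosen to be the same for all data. Then only the masses depend on $\alpha$ and $\beta$, which gives the second assertion. \hfill$\Box$

\subsection{A flow problem which extracts digits}\label{sub:digits}
Let $L,n_0\in\N$. We define a graph $G(L,n_0)$. Level $0$ consists of two vertices $u_0,w_0$. Level $l\in[L]$ consists of three vertices $u_l,v_l,w_l$ and five edges:
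\begin{itemize}
\item the \emph{reading edge} $(u_l,v_l)$,
\item the \emph{plus edges} $(v_l,u_{l-1})$ and $(w_{l-1},w_l)$,
\item the \emph{minus edges} $(v_l,w_{l-1})$ and $(u_{l-1},w_l)$.
\end{itemize}
In addition, a \emph{return path} of $n_0$ edges leads from $w_L$ to $u_L$. The graph has $3L+n_0+1$ vertices and $5L+n_0$ edges.

The graph is planar. Indeed, the plus and minus edges of level $l$ form the quadrilateral $v_l,u_{l-1},w_l,w_{l-1}$. By induction the lower levels can be drawn inside it, in place of the diagonal from $u_{l-1}$ to $w_{l-1}$. The reading edge is drawn outside, so that $u_l$ and $w_l$ lie on the outer face.

Let $q\ge2$ be an integer and $B=8q$. Define
\[
h_l^+(z)=B^l\sum_{i=1}^{q-1}(z-iB^l)_+,\qquad h_l^-(z)=h_l^+(z)+\tfrac12B^l|z|.
\]
These are cost functions with $q$ and $q+1$ pieces. Given $\eta\in[0,1]^L$, both plus edges of level $l$ get the cost $\varphi\mapsto\frac12h_l^+(2\varphi)$ and the offset $\eta_l/2$. Both minus edges get the cost $\varphi\mapsto\frac12h_l^-(2\varphi)$ and the offset $0$. For $x\in\R^L$ put $x_0=0$ and
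\[
\Omega_\eta(x)=\sum_{l=1}^L\big(h_l^+(x_l+x_{l-1}+\eta_l)+h_l^-(x_l-x_{l-1})\big).
\]
The \emph{code} of a vector of digits $\delta\in\{0,\dots,q-1\}^L$ is the point $x^*\in\R^L$ with $x_l^*=\sum_{i=1}^l\delta_iB^i$. It satisfies
\begin{equation}\label{eq:small}
0\le x_{l-1}^*\le\frac{q-1}{B-1}\,B^l\le\frac{B^l}{8}\qquad(l=1,\dots,L+1).
\end{equation}

\begin{lemma}\label{le:dig}
\textbf{a)} For every $x\in\R^L$ there are circulations with the values $x_1,\dots,x_L$ on the reading edges. All of them have the value $x_L$ on the return path. The smallest total cost of the plus and minus edges among them is $\Omega_\eta(x)$.

\noindent\textbf{b)} If $x^*$ is the code of $\delta$, then for all $x\in\R^L$
\[
\Omega_\eta(x)\ge\Omega_0(x^*)+\sum_{l=1}^L\delta_lB^l\eta_l+2x_L^*(x_L-x_L^*)+4\max_{l}|x_l-x_l^*|,
\]
with equality for $x=x^*$.
\end{lemma}

\noindent\textbf{Proof.}
a) Let $\varphi_1^+,\varphi_2^+$ and $\varphi_1^-,\varphi_2^-$ be the values of a circulation on the plus and minus edges of level $l$, in the order listed above. Conservation at $v_l$, at $u_{l-1}$, and for the set consisting of $v_l$ and all vertices of lower levels gives
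\[
x_l=\varphi_1^++\varphi_1^-,\qquad\varphi_1^+=x_{l-1}+\varphi_2^-,\qquad x_l=\varphi_2^++\varphi_2^-.
\]
Hence $\varphi_1^\pm+\varphi_2^\pm=x_l\pm x_{l-1}$, and by convexity the cost is at least $\Omega_\eta(x)$. Conservation at $u_L$ and along the return path forces the value $x_L$ there. Conversely, the choice $\varphi_1^\pm=\varphi_2^\pm=(x_l\pm x_{l-1})/2$ defines a circulation of cost $\Omega_\eta(x)$.

b) Write $y=x-x^*$ and $y_0=0$. By \eqref{eq:small}, the points $x_l^*+x_{l-1}^*$ and $x_l^*+x_{l-1}^*+\eta_l$ lie in $[\delta_lB^l,(\delta_l+1)B^l]$, where $h_l^+$ has slope $\delta_lB^l$. At $x_l^*-x_{l-1}^*=\delta_lB^l$ the one-sided slopes of $h_l^-$ are $(\delta_l\pm\frac12)B^l$. By convexity,
\begin{align*}
h_l^+(x_l+x_{l-1}+\eta_l)&\ge h_l^+(x_l^*+x_{l-1}^*)+\delta_lB^l(y_l+y_{l-1}+\eta_l),\\
h_l^-(x_l-x_{l-1})&\ge h_l^-(x_l^*-x_{l-1}^*)+\delta_lB^l(y_l-y_{l-1})+\tfrac12B^l|y_l-y_{l-1}|,
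\end{align*}
with equality for $y=0$. We add these inequalities and use summation by parts,
\[
\sum_{l=1}^L2\delta_lB^ly_l=2x_L^*y_L-\sum_{l=1}^L2x_{l-1}^*(y_l-y_{l-1}).
\]
The assertion follows, since $\frac12B^l-2x_{l-1}^*\ge B^l/4\ge4$ and $\sum_l|y_l-y_{l-1}|\ge\max_l|y_l|$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th1}}
Part b) follows from Lemmas~\ref{le:vc} and~\ref{le:part}. Indeed, $\gamma_1\log(8\gamma_1\kappa)$ is at most $s$ times a constant depending on $p$, and $s\le\log\Gamma\le k+m$.

For part a) set $L=\lfloor s/100\rfloor$ and $K=\lfloor k/4\rfloor$. Let $q=2^Q$ be the largest power of two with $q^2\le4M/s$, so that $Q\ge1$. We apply Lemma~\ref{le:emb} to the graph $G(L,1)$, with one input datum for each index
\[
(t,j,l,i)\in[d-1]\times\{0,\dots,K-1\}\times[L]\times[Q].
\]
The entry $t$ is the index which belongs to the input datum. For $g\in\{0,\dots,q-1\}$ and $i\in[Q]$ let $\bit_i(g)$ be the $i$th binary digit of $g$, and put $\bit_0(g)=0$. A labelling of the indices corresponds to a family of digit vectors $\delta^{(t,j)}\in\{0,\dots,q-1\}^L$, where the label of $(t,j,l,i)$ is $2\bit_i(\delta_l^{(t,j)})-1$. All prototype offsets are zero. The plus and minus edges carry the costs of Subsection~\ref{sub:digits} with $\eta=0$.

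By a \emph{table} we mean a continuous function which is affine between consecutive integers. Let $P$ be the table on $\R$ with $P(n)=n^2$ for integers $n$. Then
\begin{equation}\label{eq:shift}
P(z+n)=P(z)+2nz+n^2\qquad(z\in\R,\ n\mbox{ an integer}).
\end{equation}
A convex table on $[0,n]$ is extended to a cost function with $n$ pieces by prolonging its first and last piece.

\emph{The reading edges.} Choose a table $T$ on $[0,2q(Q+1)]$, with values in $\{0,1\}$ at the integers, such that
\[
T=\bit_i(g)\quad\mbox{on }[2qi+2g,\,2qi+2g+1]\qquad(0\le i\le Q,\ 0\le g<q).
\]
The second differences of $P$ equal $2$, so $F=P+T$ is convex. The reading edge of level $l$ gets the fixed cost $\varphi\mapsto\tau F(2\varphi/B^l)$, where $\tau>0$.

On this edge the input $(t,j,l,i)$ uses the offset $qiB^l$ and adds an affine function, chosen such that the total cost is
\begin{equation}\label{eq:read}
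\tau\cdot\big(F(z+2qi)-4qiz-4q^2i^2\big),\qquad z=2x_l/B^l.
\end{equation}
On the other reading edges it adds nothing and uses the offset $0$, which corresponds to $i=0$ in \eqref{eq:read}. We fix $\tau$ so small that all these finitely many functions of $x_l$ have Lipschitz constant at most $1/L$ on $\R$.

If $x^*$ is the code of $\delta$, then $2x_l^*/B^l\in[2\delta_l,2\delta_l+1]$ by \eqref{eq:small}. So by \eqref{eq:shift} the total cost of the reading edges at $x^*$ is
\[
\tau\,\Sigma(x^*)+\tau\bit_i(\delta_l),\qquad\mbox{where }\ \Sigma(x^*)=\sum_{r=1}^LP(2x_r^*/B^r).
\]

\emph{The return edge.} This is the only edge whose cost depends on the labelling. Put $z(\varphi)=\varphi/B^{L+1}+\frac12$. For each labelling and each $t$ define a table $T^{(t)}$ on $[0,2K-1]$ by requiring, for every $j$ and all $\varphi$ with $z(\varphi)\in[0,1]$, that
\begin{equation}\label{eq:return}
T^{(t)}(z(\varphi)+2j)=-2x_L^*(\varphi-x_L^*)-\Omega_0(x^*)-\tau\,\Sigma(x^*)-\tau/2.
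\end{equation}
Here $x^*$ is the code of $\delta^{(t,j)}$. Choose $\Lambda$ so large that $\Lambda P+T^{(t)}$ is convex for all $t$ and all labellings. The prototype uses the cost functions
\[
f^{(t)}(\varphi)=(\Lambda P+T^{(t)})(z(\varphi)).
\]
The input $(t,j,l,i)$ uses the offset $2jB^{L+1}$. Its cost function is the affine function which agrees with $-\Lambda P(z(\varphi))$ for $z(\varphi)\in[2j,2j+1]$. The total cost of the return edge is then the right-hand side of \eqref{eq:return} with $\varphi=x_L$, as long as $z(x_L)\in[0,1]$. This holds near $x_L^*$, because $z(x_L^*)\in[\frac12,\frac58]$ by \eqref{eq:small}.

\emph{The flow values.} Fix a labelling and an input $(t,j,l,i)$, and let $x^*$ be the code of $\delta=\delta^{(t,j)}$. By Lemma~\ref{le:dig}\,a), the flow value is the infimum of a convex function of $x\in\R^L$, namely of $\Omega_0(x)$ plus the costs of the reading edges and of the return edge. By Lemma~\ref{le:dig}\,b), the Lipschitz bound and \eqref{eq:return}, this function is at least
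\[
\tau\big(\bit_i(\delta_l)-\tfrac12\big)+3\max_r|x_r-x_r^*|
\]
near $x^*$, with equality at $x^*$. A local minimum of a convex function is global. So the flow value is attained and equals $\tau(\bit_i(\delta_l)-\frac12)$, and its sign is the label. For $\alpha_0$ we take the datum with all digits zero and add $\tau/2$ to each $f^{(t)}$.

\emph{The number of atoms.} Since $Q+1\le q$, the five fixed cost functions of one level have together at most $4q+2+2q^2\le5q^2$ pieces. They depend neither on the labelling nor on the input, so we may assign them to either side. The other side needs only one piece on each of these edges.

If $k\ge m$, we assign them to the prototype, for every $t$. Then Lemma~\ref{le:emb} applies with
\[
k'\le8L+5q^2L+2K+5,\qquad m'\le8L+6.
\]
If $k<m$, we assign them to the input and get
\[
k'\le13L+2K+5,\qquad m'\le3L+5q^2L+6.
\]
We have $L\le s/100$, $5q^2L\le M/5$, $2K\le k/2$ and $s\ge100$. Hence $k'\le k$ and $m'\le m$ in both cases, and Lemma~\ref{le:emb} yields $V\ge(d-1)KLQ$.

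By the maximality of $q$ we have $q^2>M/s$, so \eqref{eq:binom} gives $\log\Gamma\le s\log(2eq^2)\le5sQ$. Therefore
\[
V\ge\frac d2\cdot\frac k5\cdot\frac{s}{200}\cdot Q\ge10^{-4}\cdot d\cdot k\cdot\log\Gamma.
\]
\hfill$\Box$

\subsection{Proof of Theorem~\ref{th2}}
For a fixed set $S$ the cost matrix is fixed, and so are the at most $4^k$ vectors $\psi^I$. By Lemma~\ref{le:dual}, each $\Wa_p^p(\mu_i,\cdot)$ is a maximum of at most $4^k$ affine functions of the $W=k$ weights of the prototype. By Lemma~\ref{le:sign}, the signs of their pairwise differences define at most $(8e\cdot16^kN/k)^k$ cells, on which all these maxima are affine. Lemma~\ref{le:vc} with $D=\gamma_1=1$, $\gamma_2=4k$ and $\chi=0$ proves the upper bound.

For the lower bound let $d=q=2$ and $K=L=\lfloor k/100\rfloor$. We use the graph $G(L,2K+1)$ and one input for each $(j,l)\in[K]\times[L]$. A labelling corresponds to digit vectors $\delta^{(j)}\in\{0,1\}^L$, where $(j,l)$ has the label $2\delta_l^{(j)}-1$.

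The plus and minus edges carry the costs of Subsection~\ref{sub:digits}, and the reading edges have cost zero. Denote the edges of the return path by $e_0$ and $e_j,e_j'$ $(j\in[K])$. With $\Lambda=B^{L+1}$ and a large number $H$, their costs are
\[
2\Lambda\varphi_+\ \mbox{ on }e_j,\qquad\varphi_+\ \mbox{ on }e_j',\qquad-(\Lambda+1)\varphi-H-\tfrac12\ \mbox{ on }e_0.
\]
All cost functions are assigned to the prototype, and only the offsets vary:
\begin{itemize}
\item The prototype has the offset $-x_L^*$ on $e_j$ and the offset $\Lambda x_L^*-\Omega_0(x^*)$ on $e_j'$, where $x^*$ is the code of $\delta^{(j)}$.
\item The input $(j,l)$ has the offset $H$ on $e_j'$, the offset $-H$ on $e_i$ and $e_i'$ for all $i\in[K]\setminus\{j\}$, and the offset $B^{-l}/2$ on the plus edges of level $l$.
\end{itemize}
All other offsets are zero.

Fix a labelling and an input $(j,l)$, and let $x^*$ be the code of $\delta^{(j)}$. Take $H$ large enough for all of the finitely many such choices. Then, for $x_L$ near $x_L^*$, the argument of the cost is positive on $e_j'$ and negative on the edges $e_i,e_i'$ with $i\in[K]\setminus\{j\}$. So the return path costs
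\[
\Lambda|x_L-x_L^*|-\Omega_0(x^*)-\tfrac12.
\]
We apply Lemma~\ref{le:dig} with $\eta_l=B^{-l}$ and $\eta_r=0$ for $r\ne l$. Since $\Lambda\ge2x_L^*\ge0$, the point $x^*$ is a local and hence a global minimizer, and the flow value is $\delta_l^{(j)}-\frac12$. For $\alpha_0$ we take all digits zero and increase the offsets on the edges $e_j'$ by $\frac12$.

Here $k_e\le3$ and $m_e=1$, so
\[
k'+m'\le2|\Ve|+5|\Ed|+5=31L+14K+14\le k.
\]
The second assertion of Lemma~\ref{le:emb} gives the lower bound $KL$ for a set of at most $k$ points, which we enlarge to exactly $k$ points. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th3}}
a) Parametrize the prototype by its sorted positions $y_1\le\dots\le y_k$ and its weights, so that $W=2k$. Sort the atoms $x_i$ of each input as well, and put $A_i=a_1+\dots+a_i$ and $B_j=b_1+\dots+b_j$. On the line the monotone plan is optimal (see Section 2.6 in Peyr\'e and Cuturi (2019)), so
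\[
\Wa_p^p(\mu,\nu)=\sum_{i,j}\big(\min\{A_i,B_j\}-\max\{A_{i-1},B_{j-1}\}\big)_+\cdot|x_i-y_j|^p.
\]
This is a fixed polynomial of degree at most $p+1$ once the signs of all $x_i-y_j$ and $A_i-B_j$ are fixed.

The positions of $N\ge2W$ inputs divide the line into at most $2Nm+1$ points and open intervals. The sorted sequence $(y_j)$ can be placed among these in at most $\binom{2Nm+k}{k}\le(3eNm/k)^k$ ways. The numbers $A_i$ of all inputs also take at most $Nm$ values, so the same bound holds for $(B_j)$. This gives at most $(6em\cdot N/W)^W$ cells. Lemma~\ref{le:vc} applies with $D=p+1$, $\gamma_1=1$, $\gamma_2=\log m$ and $\chi=0$.

b) Let $b$ be the weight vector of the prototype. By Lemma~\ref{le:dual},
\[
\Wa_p^p(\mu_i,\nu)=\max_{\psi\in\Psi}U_i(\psi,b),\qquad U_i(\psi,b)=\langle\psi,b\rangle+g_i(\psi),
\]
for some numbers $g_i(\psi)$ and a fixed set $\Psi\subseteq\{-k\Delta,\dots,0\}^k$. Let $\psi_i(b)$ be the first maximizer in a fixed ordering of $\Psi$.

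Suppose that $\sum_{i=1}^N\psi_i(b)=\sum_{i=1}^N\psi_i(b')$. The $2N$ nonnegative numbers
\[
U_i(\psi_i(b),b)-U_i(\psi_i(b'),b),\qquad U_i(\psi_i(b'),b')-U_i(\psi_i(b),b')\qquad(i\in[N])
\]
have the sum $\langle\sum_i(\psi_i(b)-\psi_i(b')),b-b'\rangle=0$, so they all vanish. Thus $\psi_i(b)$ and $\psi_i(b')$ are maximizers at both points, and therefore equal.

Hence all $N$ functions are affine on each level set of $b\mapsto\sum_i\psi_i(b)$. There are at most $(Nk\Delta+1)^k\le(2k^2\Delta\cdot N/k)^k$ level sets. Lemma~\ref{le:vc} with $W=k$, $D=\gamma_1=1$, $\gamma_2=\log(2k^2\Delta)$ and $\chi=0$ gives the assertion. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anthony, M., and Bartlett, P.~L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.
\item Balinski, M.~L., and Russakoff, A. (1984). Faces of dual transportation polyhedra. \emph{Mathematical Programming Study} 22, 1--8.
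\item Bartlett, P.~L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} 20(63), 1--17.
\item Bartlett, P.~L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 2159--2173.
\item Br\"uning, F., Cheng, S.-W., Driemel, A., and Huang, H. (2023). Solving proximity problems for polygonal shapes via polynomials. arXiv:2308.05998.
\item Carstensen, P.~J. (1983). Complexity of some parametric integer and network programming problems. \emph{Mathematical Programming} 26, 64--75.
\item Cuturi, M., and Doucet, A. (2014). Fast computation of Wasserstein barycenters. \emph{International Conference on Machine Learning}.
\item Disser, Y., and Skutella, M. (2019). The simplex algorithm is NP-mighty. \emph{ACM Transactions on Algorithms} 15(1).
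\item Driemel, A., Nusser, A., Phillips, J.~M., and Psarros, I. (2021). The VC dimension of metric balls under Fr\'echet and Hausdorff distances. \emph{Discrete \& Computational Geometry} 66, 1351--1381.
\item Goldberg, P.~W., and Jerrum, M.~R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 131--148.
\item Hrube\v{s}, P., and Yehudayoff, A. (2021). Shadows of Newton polytopes. \emph{Computational Complexity Conference}.
\item Izzo, Z., Silwal, S., and Zhou, S. (2021). Dimensionality reduction for Wasserstein barycenter. \emph{Advances in Neural Information Processing Systems} 34. arXiv:2110.08991.
\item Koebe, P. (1936). Kontaktprobleme der konformen Abbildung. \emph{Berichte der S\"achsischen Akademie der Wissenschaften zu Leipzig} 88, 141--164.
\item Kohler, M., Krzy\.zak, A., and Walter, B. (2020). On the rate of convergence of image classifiers based on convolutional neural networks. arXiv:2003.01526.
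\item Kusner, M., Sun, Y., Kolkin, N., and Weinberger, K. (2015). From word embeddings to document distances. \emph{International Conference on Machine Learning}.
\item Pach, J., and Agarwal, P.~K. (1995). \emph{Combinatorial Geometry}. Wiley.
\item Pachter, L., and Sturmfels, B. (2004). Tropical geometry of statistical models. \emph{Proceedings of the National Academy of Sciences} 101, 16132--16137.
\item Peyr\'e, G., and Cuturi, M. (2019). Computational optimal transport. \emph{Foundations and Trends in Machine Learning} 11, 355--607.
\item Ponnoprat, D. (2020). Universal consistency of Wasserstein $k$-NN classifier: negative and positive results. arXiv:2009.04651.
\item Richter-Gebert, J., Sturmfels, B., and Theobald, T. (2005). First steps in tropical geometry. \emph{Contemporary Mathematics} 377, 289--317.
\item Rubner, Y., Tomasi, C., and Guibas, L.~J. (2000). The earth mover's distance as a metric for image retrieval. \emph{International Journal of Computer Vision} 40, 99--121.
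\item Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Mathematical Programming} 5, 255--266.
\end{list}

\end{document}
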